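# Finite Horizon Approximation of Average Cost Markov Control Processes without Ergodicity in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study value iteration for average cost Markov control processes on Borel spaces with compact action sets and unbounded costs. Besides lower semicontinuity, we assume a drift condition and a uniform Lipschitz bound for the finite horizon values. We also assume that two copies of the process under the same stationary policy can be brought arbitrarily close, uniformly in the policy. No irreducibility or minorization is required. We prove convergence in a weighted norm at an explicit rate, which includes the geometric rate of Gordienko, Minjárez-Sosa and Montes-de-Oca as a special case. If copies under arbitrary Markov policies can be brought within distance $\varepsilon$ in time $O(\varepsilon^{-1/\gamma})$, then the value iteration error and the rolling horizon loss are $O(n^{-\gamma})$. A stationary policy with state-dependent horizon then loses only $O(n^{-1-\gamma})$. For every $\gamma>0$, one model attains all three orders.

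**Key words.** Markov control process, average cost, value iteration, rolling horizon, coupling, sharp rate of convergence.

## 1 INTRODUCTION

Error bounds for the finite horizon approximation of average cost Markov control processes (MCPs) usually rest on an overlap of transition probabilities. For costs bounded by a weight $v$, Gordienko, Minjárez-Sosa and Montes-de-Oca (cited below as GMM) assume that

$$\|p(\cdot|x,a)-p(\cdot|y,a')\|_v\le\beta\,[v(x)+v(y)] \tag{1}$$

for all admissible pairs, where $\beta<1$ and $\|\mu\|_v=\int v\,d|\mu|$. Their Theorems 9 and 11 give the rate $\beta^n$ both for value iteration and for the loss of the rolling horizon policies.

Condition (1) makes two copies of the process meet exactly. It fails for the autoregression that serves as the example in GMM once the uniform noise is replaced by a coin toss. In this paper the copies need only come close. Under a drift condition and a Lipschitz bound, both implied by the hypotheses of GMM, we estimate the error in terms of the time needed to come within distance $\varepsilon$ (Theorem 6). This recovers the rate $\beta^n$ under (1), and it also gives geometric rates for some models that are not irreducible.

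In general the rate is slower than geometric. For the autoregression with coin noise, our polynomial bound is attained by a Lipschitz cost. We also show that letting the horizon depend on the state improves a polynomial bound on the loss by a factor $n$ (Theorem 7). No other way of combining the optimal actions for horizons up to $n$ achieves a better order in general (Proposition 13).

For finite models, geometric convergence was studied by Federgruen, Schweitzer and Tijms (1978) and by Schweitzer and Federgruen (1979). Recent work on finite models modifies the iteration. Lee and Ryu (2025) obtain $O(1/n)$ bounds by anchoring. Zurek and Chen (2026) obtain geometric rates for relaxed and restarted iterations, on time scales respectively quadratic and linear in the mixing time.

On general spaces, Shen, Stannat and Obermayer (2013) and, for diffusions, Anugu and Pang (2026) derive geometric rates from drift and minorization conditions, following Hairer and Mattingly (2011). Arapostathis and Borkar (2019) prove convergence under weaker stability assumptions, still using a small set. Contraction in the Kantorovich distance has been used to solve the average cost optimality equation (ACOE) and to approximate models; see Demirci, Kara and Yüksel (2024) and Zhou, Song and Yüksel (2024). We know of no earlier rate for unmodified value iteration in that setting, apart from models with special structure such as linear-quadratic ones.

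Sections 2 and 3 contain the model and the assumptions. The key lemma is proved in Section 4 and the theorems in Section 5. Examples and lower bounds are in Section 6.

## 2 CONTROL MODEL

The state space $X$ and the action space $A$ are Borel spaces. The sets $A(x)\subset A$ are nonempty and compact, and $\mathcal K=\{(x,a):a\in A(x)\}$ is Borel. We are given a stochastic kernel $p(\cdot|x,a)$ and a measurable cost $c:\mathcal K\to[0,\infty)$.

Let $\Pi$ be the class of all randomized, history-dependent policies. Let $\Pi_s$ be the class of measurable selectors $f(x)\in A(x)$, viewed as stationary policies. A *Markov policy* is a sequence of such selectors. We write $P_au(x)=\int u(y)\,p(dy|x,a)$, and we write $P_f$ and $c_f$ when $a=f(x)$. Put

$$J_n(x,\pi)=E_x^\pi\sum_{t<n}c(x_t,a_t),\qquad J(x,\pi)=\limsup_{n\to\infty}\frac{J_n(x,\pi)}n,\qquad v_n(x)=\inf_\Pi J_n(x,\pi). \tag{2}$$

Fix a state $z$ and set $\phi_n=v_n-v_n(z)$.

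## 3 ASSUMPTIONS

Fix a measurable $v:X\to[1,\infty)$. Let $L_v^\infty$ be the space of measurable $u$ with $\|u\|_v=\sup|u|/v<\infty$. Fix also a measurable pseudometric $d$ on $X$ with $d(x,y)\le v(x)+v(y)$. Denote by $[u]$ the Lipschitz constant of $u$ with respect to $d$, and by $\mathcal L\subset L_v^\infty$ the set of measurable $u$ with $[u]<\infty$.

**Assumption 1.** (a) There are $\lambda\in[0,1)$ and $b<\infty$ such that $P_av(x)\le\lambda v(x)+b$ on $\mathcal K$.

(b) For $u\in\mathcal L$ and $x\in X$, the map $a\mapsto c(x,a)+P_au(x)$ is lower semicontinuous (l.s.c.).

Put $B=\max\{1,b/(1-\lambda)\}$ and $\eta=1/(100B)$. For every policy,

$$E_x^\pi v(x_t)\le\lambda^tv(x)+B. \tag{3}$$

A real measurable function on $\mathcal K$ that is l.s.c. in $a$ has a measurable minimum over $A(x)$, attained by some $f\in\Pi_s$ (Himmelberg, Parthasarathy and Van Vleck (1976)). For $u\in\mathcal L$ we may therefore define

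$$Tu(x)=\min_{a\in A(x)}\{c(x,a)+P_au(x)\}. \tag{4}$$

**Assumption 2.** The operator $T$ maps $\mathcal L$ into itself, and there is $L\ge1$ such that

$$[T^nu]\le L(1+[u]),\qquad u\in\mathcal L,\ n\ge0. \tag{5}$$

Backward induction gives $v_n=T^n0$. A *rolling horizon policy* $f_n$ is any selector attaining the minimum in $Tv_{n-1}$.

**Remark 1.** Here is a standard sufficient condition for Assumption 2. Let $K<\infty$ and $\kappa<1$. Suppose that for all $x,y$ and $a\in A(x)$ there is $a'\in A(y)$ such that

- $c(y,a')\le c(x,a)+Kd(x,y)$, and
- $p(\cdot|x,a)$ and $p(\cdot|y,a')$ have a coupling with mean distance at most $\kappa d(x,y)$.

Taking $a$ optimal in (4) gives $[Tu]\le K+\kappa[u]$. Hence (5) holds with $L=\max\{1,K/(1-\kappa)\}$.

Let $\pi,\pi'$ be Markov policies. An *$n$-step encounter* of $(x,\pi)$ and $(y,\pi')$ consists of two processes, two filtrations and a random time $\sigma\le n$ on one probability space, such that:

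- $(x_t)$ starts at $x$ and is Markov in the first filtration, with the transition laws of $\pi$;
- $(y_t)$ starts at $y$ and is Markov in the second filtration, with the transition laws of $\pi'$;
- $\sigma$ is a stopping time of both filtrations.

For instance, one may drive both processes by the same noise and stop when they are close. One may also take any coupling and $\sigma=n$. Consider the requirement

$$\Pr\{d(x_\sigma,y_\sigma)>\varepsilon\}\le\eta\,[v(x)+v(y)]. \tag{6}$$

Let $\tau(\varepsilon)$ be the least $n\ge1$ such that, for all $x,y$ and $f\in\Pi_s$, some $n$-step encounter of $(x,f)$ and $(y,f)$ satisfies (6).

**Assumption 3.** $\tau(\varepsilon)<\infty$ for every $\varepsilon>0$.

The bounds improve if copies under different policies also come close. Define $\bar\tau(\varepsilon)\le\infty$ like $\tau(\varepsilon)$, but with two arbitrary Markov policies, and put

$$\theta(\varepsilon)=\min\{\bar\tau(\varepsilon),\ \tau(\varepsilon)^2\}. \tag{7}$$

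Let $r_n$ be the infimum of the numbers $r$ such that every two pairs $(x,\pi)$, $(y,\pi')$ with Markov policies have an $n$-step encounter with $E\,d(x_\sigma,y_\sigma)\le r[v(x)+v(y)]$. Taking $\sigma=0$ shows that $r_n\le1$. By Markov's inequality, $r_n\to0$ implies Assumption 3.

**Remark 2.** The hypotheses of GMM imply Assumptions 1–3, with $r_n\le\beta^n$.

Indeed, multiply their $v$ by a constant so that $v\ge1$ and $c\le v$, and take $d(x,y)=[v(x)+v(y)]1_{\{x\ne y\}}$. Then $\mathcal L=L_v^\infty$. Our Assumption 1 follows from their Assumption 1 and Corollary 3.

A maximal coupling of two laws $\mu,\mu'$ has mean distance $\|\mu-\mu'\|_v$. So (1) allows us to use Remark 1 with $K=1$ and $\kappa=\beta$.

Finally, couple two copies maximally at each step, which can be done measurably on Borel spaces. Stop at the first meeting or at time $n$. By (1), each step multiplies the mean of the stopped distance by at most $\beta$.

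## 4 PRELIMINARIES

We shall repeatedly use the following elementary fact, in which $\ell=\sup(u-\alpha v)$:

$$u(x)-u(y)\le\alpha[v(x)+v(y)]\ \text{ for all }x,y\quad\Longrightarrow\quad|u-\ell|\le\alpha v. \tag{8}$$

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $\alpha\ge0$ and $\ell\in\mathbb R$.*

*(a) If $u,u'\in\mathcal L$ and $u\le u'+\ell+\alpha v$, then $T^nu\le T^nu'+\ell+\alpha(\lambda^nv+B)$.*

*(b) If $g\in L_v^\infty$, $f\in\Pi_s$ and $c_f+P_fg\le g+\ell+\alpha v$, then $J(x,f)\le\ell+\alpha B$ for all $x$.*

*(c) If $g_k\in\mathcal L$ converge monotonically to $g\in\mathcal L$, then $Tg_k\to Tg$ pointwise.*

**Proof.** Part (a) follows by induction from Assumption 1(a). For (b), sum the inequality along the process and use (3).

In (c), $P_ag_k\to P_ag$ by dominated convergence. For a decreasing sequence, interchange the two infima. For an increasing sequence, use that the minima of increasing l.s.c. functions on a compact set converge to the minimum of the limit. ■

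Let $m_0\ge1$ be an integer such that $(m+1)\lambda^mB\le\eta/2$ for all $m\ge m_0$, and put

$$C_0=\lceil20\,m_0^2\,\eta^{-4}\rceil .$$

This constant depends only on $\lambda$ and $b$.

The next lemma is the main step. Finite horizon optimal policies depend on time, whereas Assumption 3 concerns stationary ones, so we paste them into a single stationary policy. For this we take a minimum of successive iterates, a device known from nonlinear Perron–Frobenius theory (Gaubert and Gunawardena (2004)).

**Lemma 4.** *Let Assumptions 1(a) and 3 hold and let $\varepsilon>0$. Let $w_n:X\to[0,1]$, $n\ge0$, be measurable with $[w_n]\le\eta/\varepsilon$. Suppose that for some $f,h_1,h_2,\ldots\in\Pi_s$,*

$$P_{h_n}w_{n-1}\le w_n\le P_fw_{n-1},\qquad n\ge1. \tag{9}$$

*Then for each $N\ge C_0\theta(\varepsilon)$ there is a constant $\ell$ with*

$$|w_N-\ell|\le11\eta B+2\eta v. \tag{10}$$

**Proof.** Suppose that functions $g_t$ have oscillation at most $1$ and $[g_t]\le\eta/\varepsilon$. Then an encounter satisfying (6) gives

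$$E|g_\sigma(x_\sigma)-g_\sigma(y_\sigma)|\le\eta+\eta[v(x)+v(y)]\le2\eta[v(x)+v(y)]. \tag{11}$$

First let $N\ge\bar\tau(\varepsilon)$. Use $f$ from $x$ and $(h_N,\ldots,h_1)$ from $y$. By (9), $w_{N-t}(x_t)$ is a submartingale and $w_{N-t}(y_t)$ is a supermartingale. Optional sampling and (11) give $w_N(x)-w_N(y)\le2\eta[v(x)+v(y)]$, and (8) yields (10).

It remains to treat $N\ge C_0\tau(\varepsilon)^2$. Put

$$P=P_f,\qquad m=\max\{m_0,\tau(\varepsilon)\},\qquad M=\lceil m/\eta\rceil,\qquad\Lambda=2m+M\le2m/\eta .$$

*Step 1: a block on which the upper bound in (9) is nearly an equality.* For $u\in L_v^\infty$, let $\mu(u)$ be a fixed Banach limit of the bounded sequence $P^tu(z)$. The functional $\mu$ is positive and linear, with $\mu(1)=1$, $\mu(Pu)=\mu(u)$ and $\mu(v)\le B$.

By (9), $\mu(w_n)$ is nonincreasing, and it lies in $[0,1]$. So on one of the first $\lceil4\Lambda/\eta^2\rceil$ blocks of length $\Lambda$ it decreases by at most $\eta^2/(4\Lambda)$. These blocks end by time $5\Lambda^2/\eta^2\le C_0\tau(\varepsilon)^2$.

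Shift the index so that the chosen block is $[0,\Lambda]$. It now suffices to prove (10) for all $N\ge\Lambda$. Put

$$\Delta=\sum_{j=1}^{\Lambda}(Pw_{j-1}-w_j),\qquad G=\sum_{i<\Lambda}P^i\Delta .$$

Every term of $\Delta$ is nonnegative, and $\mu(\Delta)\le\eta^2/(4\Lambda)$. For $n\le\Lambda$,

$$P^nw_0-w_n=\sum_{j=1}^nP^{n-j}(Pw_{j-1}-w_j)\le G. \tag{12}$$

*Step 2: a set on which the iterates are large.* Take an $m$-step encounter of $(x,f)$ and $(y,f)$ satisfying (6). Both $w_{m-t}(x_t)$ and $w_{m-t}(y_t)$ are submartingales. Hence, by (11),

$$w_m(x)\le Ew_{m-\sigma}(x_\sigma)\le Ew_{m-\sigma}(y_\sigma)+2\eta[v(x)+v(y)]\le P^mw_0(y)+2\eta[v(x)+v(y)].$$

With $\ell=\sup(w_m-2\eta v)\le1$, we obtain

$$w_m\le\ell+2\eta v,\qquad P^mw_0\ge\ell-2\eta v. \tag{13}$$

Apply $P^{n-m}$ to the second inequality and use (3) and (12). For $2m\le n\le\Lambda$ this gives

$$w_n\ge\ell':=\ell-2\eta B-3\eta\quad\text{on}\quad H:=\{G\le\eta,\ \lambda^mv\le1\}. \tag{14}$$

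For the chain $(y_t)$ governed by $f$ and for $t\le m$, the variable $G(y_t)$ is bounded by the martingale $E[\sum_{i<2\Lambda}\Delta(y_i)\mid y_0,\ldots,y_t]$. By the inequalities of Doob and Markov, the probability that $y_t\notin H$ for some $t\le m$ is at most

$$Q(y):=\eta^{-1}\sum_{i<2\Lambda}P^i\Delta(y)+\lambda^m\sum_{t\le m}P^tv(y).$$

Step 1 and the choice of $m_0$ give $\mu(Q)\le\eta$.

*Step 3: pasting.* Define

$$g=\min\Big\{\ell',\ \min_{2m\le n\le\Lambda}\Big(w_n+\frac{\Lambda-n}{M}\Big)\Big\}.$$

This function has oscillation at most $1$ and $[g]\le\eta/\varepsilon$. By (14), $g=\ell'$ on $H$.

We define $h\in\Pi_s$ as follows. If $g(x)=\ell'$, put $h(x)=f(x)$; then $P_hg(x)\le g(x)$. Otherwise let $n$ be the first index attaining the inner minimum at $x$, and put $h(x)=h_n(x)$. Here $n>2m$, because the term with index $2m$ is at least $1\ge\ell'$. So (9) gives

$$P_hg(x)\le P_{h_n}w_{n-1}(x)+\frac{\Lambda-n+1}{M}\le g(x)+\frac1M .$$

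Thus $g(x_t)-t/M$ is a supermartingale under $h$.

Now take an $m$-step encounter of $(x,h)$ and $(y,h)$ satisfying (6). Since $h=f$ on $H$, the process $(y_t)$ stays in $H$ up to time $m$ with probability at least $1-Q(y)$. Using $m/M\le\eta$ and (11), we get

$$g(x)+\eta\ge Eg(x_\sigma)\ge\ell'-Q(y)-2\eta[v(x)+v(y)].$$

This holds for every $y$, so we may apply $\mu$ in that variable:

$$w_\Lambda\ge g\ge\ell'-2\eta-2\eta B-2\eta v\ge\ell-9\eta B-2\eta v .$$

For $N\ge\Lambda$, the left inequality in (9) and (3) now give $w_N\ge\ell-11\eta B-2\eta v$. The right inequality in (9), with (3) and (13), gives $w_N\le\ell+2\eta B+2\eta v$. ■

## 5 MAIN RESULTS

We first solve the ACOE. Results of this type are known, and the monotone iteration used below is familiar from weak KAM theory. We include the proof because $d$ need not be separable.

**Theorem 5.** *Under Assumptions 1 and 2, there are $\rho_*\in\mathbb R$, $\phi\in\mathcal L$ and $f_*\in\Pi_s$ such that $\phi(z)=0$, $[\phi]\le2L^2$ and*

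$$\rho_*+\phi=T\phi=c_{f_*}+P_{f_*}\phi. \tag{15}$$

*For every $x$, $\ \rho_*=\lim v_n(x)/n=J(x,f_*)=\inf_\Pi J(x,\pi)$.*

**Proof.** Since $[v_m]\le L$, Lemma 3(a) gives

$$|v_{n+m}(z)-v_n(z)-v_m(z)|\le C:=L(2v(z)+B).$$

So $v_n(z)+C$ is subadditive and $v_n(z)-C$ is superadditive. Hence $|v_n(z)-n\rho_*|\le C$ for some $\rho_*$, and the functions $u_n=v_n-n\rho_*$ are bounded in $L_v^\infty$.

Put $g_k=\inf_{n\ge k}u_n$ and $g=\lim g_k$. These functions have Lipschitz constant at most $L$, and $Tg_k\le g_{k+1}+\rho_*$. Lemma 3(c) gives $Tg\le g+\rho_*$.

Therefore $T^ng-n\rho_*$ decreases in $n$. It is bounded in $L_v^\infty$ by Lemma 3(a), and its Lipschitz constant is at most $L(1+L)\le2L^2$. By Lemma 3(c), its limit solves $T\phi=\phi+\rho_*$. Subtract its value at $z$ and choose a minimizer $f_*$.

Summing $c+P_a\phi\ge\rho_*+\phi$ along any policy and using (3) gives $J\ge\rho_*$. Lemma 3(b) gives equality for $f_*$. ■

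Let $k(n)$ be the largest integer $k\ge0$ with $C_0\sum_{j=1}^k\theta(2^{-j})\le n$, and put

$$\varepsilon_n=200\,BL^3\min\{2^{-k(n)},\,r_n\}. \tag{16}$$

Assumption 3 implies $k(n)\to\infty$, so $\varepsilon_n\to0$.

**Theorem 6.** *Under Assumptions 1, 2 and 3,*

$$|\phi_n(x)-\phi(x)|\le3\,v(z)\,\varepsilon_n\,v(x),\qquad x\in X,\ n\ge0. \tag{17}$$

*The solution of the ACOE in $\mathcal L$ is unique up to an additive constant.*

**Proof.** Let $D(x,a)=c(x,a)+P_a\phi(x)-\phi(x)-\rho_*$, and put

$$Su=T(\phi+u)-\phi-\rho_*=\min_a\{D(\cdot,a)+P_au\}.$$

The operator $S$ is monotone, commutes with adding constants, fixes $0$, and satisfies Lemma 3(a). Since $D\ge0$ and $D(x,f_*(x))=0$, every orbit of $S$ in $\mathcal L$ satisfies (9), with $f=f_*$ and with minimizers as the $h_n$.

One such orbit is $e_n=S^n(-\phi)=v_n-n\rho_*-\phi$, and $[e_n]\le3L^2$. As in Hairer and Mattingly (2011), we flatten the weight. Put

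$$V=1+\frac{v}{4B},\qquad s_n=\min_{\ell\in\mathbb R}\|e_n-\ell\|_V .$$

Since $\phi_n-\phi=e_n-e_n(z)$ and $V\le\frac54v$, inequality (17) will follow from

$$s_n\le\varepsilon_n. \tag{18}$$

Take an $n$-step encounter that uses $f_*$ from $x$ and $(f_n,\ldots,f_1)$ from $y$. Optional sampling, justified by (3), gives

$$e_n(x)-e_n(y)\le E[e_{n-\sigma}(x_\sigma)-e_{n-\sigma}(y_\sigma)]\le3L^2\,E\,d(x_\sigma,y_\sigma).$$

By (8) and $v\le4BV$,

$$s_n\le12BL^2r_n. \tag{19}$$

Next we claim that, for $\varepsilon>0$ and $s=400BL^3\varepsilon$,

$$s_n\le s\quad\text{and}\quad N\ge C_0\theta(\varepsilon)\quad\Longrightarrow\quad s_{n+N}\le s/2. \tag{20}$$

Subtract a constant from $e_n$ to obtain $u$ with $|u|\le sV$. Its truncation $\tilde u=\max\{-s,\min\{u,s\}\}$ satisfies $|u-\tilde u|\le sv/(4B)$ and $[\tilde u]\le3L^2$. By (5),

$$[S^j\tilde u]\le L(1+5L^2)+2L^2\le8L^3 .$$

So the functions $w_j=(s+S^j\tilde u)/(2s)$ take values in $[0,1]$, satisfy (9), and have $[w_j]\le4L^3/s=\eta/\varepsilon$. Lemmas 4 and 3(a) give a constant $\ell$ with

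$$|S^Nu-\ell|\le2s(11\eta B+2\eta v)+\frac{s(\lambda^Nv+B)}{4B}=s\Big[0.47+(0.16+\lambda^N)\frac v{4B}\Big].$$

Since $N\ge m_0$, we have $\lambda^N\le1/4$. The right side is thus at most $sV/2$, which proves (20).

By (19), $s_n\le200BL^3$ for all $n$. Apply (20) successively with $\varepsilon=2^{-1},\ldots,2^{-k(n)}$, lengthening the last block so that it ends at $n$. This gives $s_n\le200BL^32^{-k(n)}$, which together with (19) proves (18).

The argument applies to any solution of the ACOE in $\mathcal L$ that vanishes at $z$, after enlarging $L$. Every such solution therefore equals $\lim\phi_n$. ■

We turn to the approximation of optimal policies. Besides $f_n$ we consider a stationary policy whose horizon depends on the state. For $n\ge3$ put $m=\lfloor n/3\rfloor$ and

$$\hat\rho=\frac{v_{3m}(z)-v_{2m}(z)+6v(z)\varepsilon_m}{m}.$$

Let $j(x)$ be the first minimizer of $v_j(x)-j\hat\rho$ over $2m<j\le3m$, and define

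$$\hat f_n(x)=f_{j(x)}(x).$$

Only problems with at most $n$ stages are involved. For discounted problems, Scherrer and Lesner (2012) obtain a related gain by cycling through the $f_j$. Here the minimum of the iterates lets us keep the policy stationary.

**Theorem 7.** *Under Assumptions 1, 2 and 3, for every $x\in X$,*

$$0\le J(x,f_n)-\rho_*\le3\varepsilon_{n-1},\qquad n\ge1, \tag{21}$$

$$0\le J(x,\hat f_n)-\rho_*\le\Big(\frac{9v(z)}{m}+\lambda^m\Big)\varepsilon_m,\qquad n\ge3,\ m=\lfloor n/3\rfloor. \tag{22}$$

*Any upper bound for $\varepsilon_m$ may replace it, simultaneously in $\hat\rho$ and in (22).*

**Proof.** Choose $\ell$ with $|e_{n-1}-\ell|\le s_{n-1}V$. Lemma 3(a) gives $|e_n-\ell|\le s_{n-1}(V+\frac14)$. Hence

$$c_{f_n}+P_{f_n}v_{n-1}=v_n\le v_{n-1}+\rho_*+s_{n-1}\Big(\frac94+\frac v{2B}\Big).$$

By Lemma 3(b),

$$J(x,f_n)-\rho_*\le3s_{n-1}, \tag{23}$$

and (21) follows from (18).

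For (22), choose $\ell$ with $|e_m-\ell|\le\varepsilon_mV$. For $j\ge2m$, Lemma 3(a) gives $|e_j-\ell|\le\varepsilon_m(\frac54+\lambda^mv/(4B))$. Therefore

$$|v_{3m}-v_{2m}-m\rho_*|\le\varepsilon_m\Big(\frac52+\frac{\lambda^mv}{2B}\Big).$$

At $z$ this shows that $3v(z)\varepsilon_m\le m(\hat\rho-\rho_*)\le9v(z)\varepsilon_m$. Consequently

$$v_{3m}-3m\hat\rho\le v_{2m}-2m\hat\rho+\frac{\varepsilon_m\lambda^m}{2B}\,v. \tag{24}$$

Put $g=\min_{2m\le j<3m}(v_j-j\hat\rho)$. At each state $x$, bound $g$ by the term with index $j(x)-1$, and then use (24):

$$c_{\hat f_n}+P_{\hat f_n}g\le\hat\rho+\min_{2m<j\le3m}(v_j-j\hat\rho)\le\hat\rho+g+\frac{\varepsilon_m\lambda^m}{2B}\,v .$$

Lemma 3(b) gives $J(x,\hat f_n)\le\hat\rho+\varepsilon_m\lambda^m/2$, which proves (22). ■

**Corollary 8.** *Let Assumptions 1, 2 and 3 hold. Then $J(x,\hat f_n)-\rho_*=o(1/n)$ uniformly in $x$. Moreover:*

*(a) If $r_n=O(\beta^n)$ with $0<\beta<1$, then $\|\phi_n-\phi\|_v$ and $J(x,f_n)-\rho_*$ are $O(\beta^n)$.*

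*(b) If $\theta(\varepsilon)=O(\varepsilon^{-1/\gamma})$ as $\varepsilon\to0$, with $\gamma>0$, then*

$$\|\phi_n-\phi\|_v=O(n^{-\gamma}),\qquad J(x,f_n)-\rho_*=O(n^{-\gamma}),\qquad J(x,\hat f_n)-\rho_*=O(n^{-1-\gamma}).$$

**Proof.** Apply Theorems 6 and 7. In case (b), $\sum_{j\le k}\theta(2^{-j})=O(2^{k/\gamma})$, so $2^{-k(n)}=O(n^{-\gamma})$. ■

By Remark 2, part (a) contains Theorems 9 and 11 of GMM, with the same $\beta$ and different multiplicative constants.

## 6 Remarks and examples

**Remark 9.** The second term in (7) is not redundant. Let $X=\{0,1\}^2$ with the discrete metric and $v\equiv1$. Let two actions send $(i,j)$ to $(\xi,i)$ and to $(j,\xi)$ respectively, where $\xi$ is a fair bit. Alternating the actions preserves the bit $i$ forever, so $\bar\tau(\varepsilon)=\infty$ for $\varepsilon<1$.

Under any stationary policy, however, every state leads to the communicating pair $(0,1),(1,0)$, which leads to a state with a loop. All these chains are unichain and aperiodic, so $\tau$ is bounded.

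The lower bounds below concern the dependence on $\bar\tau$. We make no optimality claim for the square in (7) or for the constants.

**Example 10.** *A geometric rate without irreducibility.* Let $x=(\omega,i)$, with $\omega\in[0,1]$ and $i$ in a finite set. Let $A$ be finite, $A(x)=A$ and $v\equiv1$. The environment follows $\omega_{t+1}=(\omega_t+\xi_t)/2$, where the $\xi_t$ are independent fair bits. Independently of $\xi_t$, the next value of $i$ is drawn from $\nu(\cdot|\omega,i,a)$. Assume that $c$ and $\nu$ are Lipschitz in $\omega$, and that $\nu(i_0|\cdot)\ge\delta>0$ for some $i_0$.

Let $K'$ be the Lipschitz constant of $\nu$ in total variation distance. Take $d=|\omega-\omega'|+\kappa'1_{\{i\ne i'\}}$, with $0<\kappa'\le1$ and $\kappa'K'<1/2$. With the same action, the same bit and a maximal coupling, the mean distance after one step is at most

$$(\tfrac12+\kappa'K')|\omega-\omega'|+(1-\delta)\kappa'1_{\{i\ne i'\}}.$$

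So Remark 1 applies.

Under arbitrary policies, use the same bits, and at each step send both copies to $i_0$ together with probability at least $\delta$. Stop at the first such time $t\ge n/2$, or at time $n$. Then $r_n\le2^{-n/2}+(1-\delta)^{n/2}$, and Corollary 8(a) applies. Yet the rational and the irrational values of $\omega$ form two disjoint absorbing sets.

**Example 11.** *The controlled autoregression.* Following GMM, and taking the multiplier itself as the action, let

$$x_{t+1}=a_tx_t+\xi_t,\qquad X=[0,\infty).$$

Here $A(x)=A\subset(0,\alpha]$ is compact, $\alpha<1$, and the $\xi_t$ are i.i.d. in $[0,1]$. GMM treat uniform noise and $\alpha<1/2$. We allow any noise law whose support contains $0$, for costs that are l.s.c. in $a$ and Lipschitz in $x$ uniformly in $a$.

With $v(x)=1+x$ and $d(x,y)=|x-y|$, Assumption 1 holds, and Remark 1 applies with $\kappa=\alpha$.

Condition (6) is void if $v(x)+v(y)\ge1/\eta$. Otherwise both copies stay in $[0,R]$, where $R=1/\eta+1/(1-\alpha)$. Drive them by the same noise. After $k$ consecutive noise values not exceeding $\delta$, both lie in $[0,\alpha^kR+\delta/(1-\alpha)]$, whatever the policies. Hence $\bar\tau(\varepsilon)<\infty$ for every $\varepsilon>0$, and Theorems 6 and 7 apply.

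Suppose now that $q=\Pr\{\xi_0=0\}\in(0,1)$, and put

$$\gamma=\log\alpha/\log q .$$

The mean waiting time for $k$ consecutive zeros is at most $q^{-k}/(1-q)$. Taking the least $k$ with $\alpha^kR\le\varepsilon$ and using Markov's inequality gives $\bar\tau(\varepsilon)=O(\varepsilon^{-1/\gamma})$. Thus $\|\phi_n-\phi\|_v=O(n^{-\gamma})$.

With a single action, the contraction would give the rate $\alpha^n$. With two actions the polynomial rate can be exact.

**Proposition 12.** *In Example 11, let $\alpha\le1/4$, $A=\{\alpha,\alpha^{3/2}\}$ and $\xi_0\in\{0,1\}$, with any $q\in(0,1)$. There are a Lipschitz cost and a constant $c_0>0$ such that $\|\phi_n-\phi\|_v\ge c_0n^{-\gamma}$ for all $n\ge1$.*

**Proof.** Put $\zeta=\sqrt\alpha\le1/2$, so that $A=\{\zeta^2,\zeta^3\}$. For $l\ge2$ let

$$I_l=[\zeta^l,\tfrac43\zeta^l]\subset[0,\tfrac13],\qquad Y_l=I_l\cup(1+I_l).$$

Each of the intervals $I_l$ and $1+I_l$ is at distance at least $\zeta^l/3$ from all the other intervals of this family.

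We say that the points of $Y_l$ have level $l$. Their sign is $+$ if $l\equiv1,2\pmod4$ and $-$ otherwise. Prescribe actions as follows.

- On $I_l$ use $\zeta^2$. The next state lies in $Y_{l+2}$.
- On $1+I_l$ use $\zeta^j$, where the level $j\in\{2,3\}$ has the sign opposite to that of $l$. The next state lies in $Y_j$.

The prescribed action always reverses the sign.

Let $F_j$ be the set on which $\zeta^j$ is prescribed. With $\psi=\operatorname{dist}(\cdot,F_3)-\operatorname{dist}(\cdot,F_2)$, put

$$D(\cdot,\zeta^3)=\max\{\psi,0\},\qquad D(\cdot,\zeta^2)=\max\{-\psi,0\}.$$

Then $\min_aD=0$ everywhere. At level $l$ the prescribed action has $D=0$, and the other action has $D\ge\zeta^l/3$.

Let $u$ be the distance to the set of points of sign $+$, truncated at $1$. Take the nonnegative Lipschitz cost

$$c(x,a)=D(x,a)+P_au(x)-u(x)+1 .$$

The ACOE is solved by $\rho_*=1$ and $-u$. So $\phi_n-\phi$ differs by a constant from

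$$e_n(x)=\min_\pi E_x^\pi\Big[\sum_{t<n}D(x_t,a_t)+u(x_n)\Big].$$

One of the states $1+\zeta^2$ and $1+\zeta^3$ has sign $(-1)^n$, and there $e_n=0$.

From the other state, a policy either deviates from the prescription or ends in a state of sign $-$. In both cases it pays at least $\zeta^l/3$, where $l$ is a level visited by the prescribed trajectory up to time $n$.

Let $k$ be the least integer with $nq^k\le1/2$. With probability at least $1/2$, the first $n$ noise values contain no run of $k$ zeros, and then all these levels are at most $2k+1$. At this state, therefore,

$$e_n\ge\frac{\zeta^{2k+1}}6=\frac{\zeta\,q^{k\gamma}}{6}\ge\frac\zeta6\Big(\frac q{2n}\Big)^\gamma .$$

Since $v\le3$ at both states, the claim follows. ■

Finally, we show that all three orders in Corollary 8(b) are sharp. The components of the model resemble a chain example of Scherrer and Lesner (2012).

**Proposition 13.** *For each $\gamma>0$ there are a model satisfying Assumptions 1–3, with $v\equiv1$ and $\bar\tau(\varepsilon)=O(\varepsilon^{-1/\gamma})$, and a constant $c_0>0$, such that for all $n\ge1$ and $x\in X$:*

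*(a) every rolling horizon policy satisfies $J(x,f_n)-\rho_*\ge c_0n^{-\gamma}$;*

*(b) $\|\phi_n-\phi\|_v\ge c_0n^{-\gamma}$;*

*(c) $J(x,\pi)-\rho_*\ge c_0n^{-1-\gamma}$ for every $\pi\in\Pi$ that uses only actions attaining the minimum in one of $Tv_0,\ldots,Tv_{n-1}$ at the current state.*

**Proof.** *One component.* Let $N\ge2$ and $\beta=1-1/N$. The states are $0,\ldots,N$, and the actions are as follows.

| Action in state $i$ | Next state | Cost |
|---|---|---|
| move | $\max\{i-1,0\}$ | $1_{\{i=1\}}$ |
| wait | $i$ | $\beta^{2i}$ |
| jump (only for $i=N$) | $0$ | $1/32$ |

With probability $1/N$ the transition is overridden by a reset to $N$. By induction, the $t$-stage value is

$$W_t(i)+\frac1N\sum_{s<t}W_s(N), \tag{25}$$

where $W_t$ is the $t$-stage value of the $\beta$-discounted problem without resets. The two problems have the same minimizers. Since $W_t(N)\le1/32$, the optimal average cost is at most $1/(32N)$.

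Consider the discounted problem without jumps, from a state $i\ge1$ and with horizon at least $i$. A plan either moves $i$ times and pays $\beta^{i-1}$, or first waits in some state $l\in\{1,\ldots,i\}$ and pays at least $\beta^{i+l}$. This has two consequences.

First, if jumps are forbidden, then $W_t(N)\ge\beta^{2N}\ge1/16$ for $t\ge N$. By (25), a policy that never jumps has average cost at least $1/(16N)$. Its loss is at least $1/(32N)$.

Second, let $n<N$. In a state $i>n$, the only optimal first action for any horizon up to $n$ is to move, because moving throughout costs nothing. In state $n$ with horizon $n$, the only optimal first action is to wait. Indeed, waiting once and then moving costs $\beta^{2n}$, and every plan that starts with a move costs more.

So after each reset, $f_n$ descends to state $n$ and waits there. Its average cost is $\beta^{N-n}\beta^{2n}\ge1/16$, and its loss is at least $1/32$.

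*The model.* Take the product of the components with $N=2^j$, $j\ge1$, with the product action sets. Let $(U_t)$ be independent and uniform on $[0,1]$, and reset component $j$ when $U_t\le2^{-j}$. Write $x^j,a^j,c^j$ for the state, action and cost of component $j$. With $\kappa_j=(2^\gamma-1)2^{-j\gamma}$, put

$$c(x,a)=\sum_j\kappa_jc^j(x^j,a^j),\qquad d(x,y)=\sum_j\kappa_j1_{\{x^j\ne y^j\}} .$$

Since $\sum\kappa_j=1$, both $c$ and $P_au$, for $u\in\mathcal L$, are continuous in $a$. So Assumption 1 holds.

If $U_t\le2^{-j}$, two copies driven by the same noise agree in their first $j$ components at the next step. They are then within distance $2^{-j\gamma}$. Hence $\bar\tau(\varepsilon)=O(\varepsilon^{-1/\gamma})$.

Assumption 2 holds with $L=1$, because

$$T^nu(y)-T^nu(x)\le\sum_{j:\,x^j\ne y^j}\kappa_j\big(1_{\{y^j>0\}}+[u]\big). \tag{26}$$

This is clear for $n=0$. For the induction step, take an optimal action at $x$. At $y$, copy it in the components that agree and move in the others, using the same $U_t$. Components that agree continue to agree. Any other component costs at most $1_{\{y^j=1\}}$ extra now. At the next stage it contributes $0$ after a reset, and at most $1_{\{y^j>1\}}+[u]$ otherwise. This proves (26).

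Each $v_n$ is the weighted sum of the values of the components, and an action is a minimizer exactly when it is one in every component. Under any policy, each component has expected $t$-stage cost at least its own $t$-stage value. So the loss of a policy is at least $\kappa_j$ times its loss in component $j$.

Choose $j$ with $n<N=2^j\le2n$. Then $f_n$ loses at least $\kappa_j/32$, which proves (a). Part (b) follows from (a), from (23) applied to $f_{n+1}$, and from $s_n\le\|\phi_n-\phi\|_v$. A policy as in (c) never jumps in component $j$, so it loses at least $\kappa_j/(32N)$. This proves (c). ■
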